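# Mixing and Twisting in Topologically Ordered Competitive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Competitive sampling replaces the vertices of a triangulation by random observations, subject to the rule that no simplex is inverted. This paper asks which triangulations let the sampler forget its initial state. For uniform observations and a stationary start, every multiresolution (stacked) topology is shown to mix in polynomial time, in every fixed dimension. In the plane there is an exact converse: every other topology has refinements that need exponential time. Almost all planar topologies with $n$ prototypes need time at least $\exp(n^{2/3-o(1)})$, because some of their triangles spontaneously twist to the left or to the right. Along the way, the multiresolution topologies are shown to be the only planar ones whose cell areas always determine the prototypes.*

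**Keywords**—Competitive learning, Topological ordering, Mixing time, Stacked triangulations, Volume rigidity.

## 1. INTRODUCTION

The competitive sampling (CS) algorithm of Lemmon (1994) summarizes a stream of independent and identically distributed (IID) observations by an ensemble of prototypes. The prototypes are the vertices of a triangulation whose combinatorial type, the *topology*, never changes. An observation may replace a prototype only if no simplex is inverted. Lemmon showed that uniform observations give a reversible Markov chain with a uniform stationary law. He singled out the *multiresolution* topologies, elsewhere called stacked triangulations, because their simplex volumes determine the prototypes. He left open how long the chain must run, and suggested that other topologies might serve equally well. This paper asks how the running time depends on the topology.

The closest mixing results concern convex state spaces. A chain that resamples ordered points on an interval at unit rate was analyzed by Randall and Winkler (2005), and sharply by Caputo, Labbé, and Lacoin (2020). Coordinate resampling mixes rapidly in well-rounded convex bodies (Laddha & Vempala, 2020; Narayanan & Srivastava, 2020; Kook & Vempala, 2026), and under isoperimetric and regularity hypotheses on the target (Goyal, Deligiannidis, & Kantas, 2025). Above dimension one, however, the CS state space is generally not convex, and the update rates can be arbitrarily small.

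Slow convergence is known for different processes, including Kohonen chains (Erwin, Obermayer, & Schulten, 1992) and a chain on the 3-orientations of a triangulation (Miracle, Randall, Streib, & Tetali, 2012). On the geometric side, Selig (2013) studied random drawings of stacked triangulations. Prescribed areas admit only finitely many drawings (Frolov, 2023), exactly one in the stacked case (Lemmon, 1994; Southgate, 2026), and sometimes none for the octahedron (Ringel, 1990). I know of no earlier mixing bound for a chain that moves the vertices of a fixed triangulation in dimension two or more.

The answer is that the multiresolution class is also the right class dynamically. All of its members mix in polynomial time, however deep or unbalanced they are. In the plane it is the largest class with this property that is closed under inserting prototypes. The simplest obstruction is a triangle that contains many prototypes and sits inside an octahedral ring. The triangle tends to expand, it can do so only by twisting, and reversing the twist requires it to shrink by a factor of nearly four.

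Sections 2 and 3 define the topologies and the algorithm. Section 4 treats uniform observations and contains the main results. Section 5 shows that the polynomial bound can fail for nonuniform observations, and Section 6 summarizes.

## 2. TOPOLOGICAL ORDERING

This section describes the state space and a factorization that is used throughout.

Let $\Omega\subset\mathbb R^m$ be a regular simplex of unit volume. By affine invariance, its shape is immaterial. A *topology* $T$ is the oriented simplicial complex of a triangulation of $\Omega$ whose vertices are the corners of $\Omega$ and $n$ interior prototypes. Its $m$-simplices are called *cells*. For $m=2$, Fáry's theorem shows that the topologies are exactly the simple plane triangulations with a labelled outer triangle.

For $x=(x_1,\dots,x_n)\in(\mathbb R^m)^n$, let $v_f(x)$ be the signed volume of cell $f$, the corners being held fixed. Each $v_f$ is affine in each $x_i$ separately, and $\sum_f v_f=1$ identically. The set of *configurations* is

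$$D(T)=\{x: v_f(x)>0\text{ for every cell }f\}.$$

For $x\in D(T)$ the cells tile $\Omega$, because a piecewise affine map that fixes $\partial\Omega$ has degree one inside $\Omega$ and degree zero outside. Thus $D(T)$ is a nonempty open subset of $\Omega^n$.

An *insertion* adds a prototype inside a cell, called its *parent simplex*, and joins it to the vertices of that cell. A *refinement* of $T$ is the result of a sequence of insertions. The *multiresolution* topologies are the refinements of the single cell $\Omega$.

LEMMA 1. *Let $T$ arise from $T_0$ by replacing each cell $f$ with a topology $T_f$ having $k_f\ge0$ interior prototypes. Let $x^0$ list the positions of the prototypes of $T_0$. Let $z^f$ list those inside $f$, pulled back by the affine map from $\Omega$ onto $f$. Then $x\mapsto(x^0,(z^f))$ is a bijection from $D(T)$ onto $D(T_0)\times\prod_fD(T_f)$, and*

$$dx=\prod_f v_f(x^0)^{k_f}\,dx^0\prod_f dz^f.\tag{1}$$

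*Proof.* The signed volumes of the cells inside $f$ sum to $v_f(x^0)$, so $x\in D(T)$ implies $x^0\in D(T_0)$. A cell $g$ inside $f$ has volume $v_f(x^0)v_g(z^f)$, which gives the bijection. The change of variables is block triangular, and each prototype inside $f$ contributes a factor $v_f(x^0)$. ■

## 3. COMPETITIVE SAMPLING ALGORITHM

This section states the algorithm and defines its mixing time. Write $x^{i,y}$ for $x$ with $x_i$ replaced by $y$. The *neighborhood* of prototype $i$ is

$$C_i(x)=\{y:x^{i,y}\in D(T)\}.$$

It is open, convex, and independent of $x_i$. Let $M$ be the largest number of neighborhoods that can contain a common point. Since $C_i$ lies in the union of the cells at $i$, we have $M\le m+1$. Given an observation density $p$ on $\Omega$, one step is as follows.

1. Draw $y$ from $p$, and tag every $i$ with $y\in C_i(x)$.
2. Select at most one tagged prototype, each with probability $1/M$, and replace it by $y$.

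Let $P$ be the transition operator of the resulting chain $X_t$, and let $\pi$ have density proportional to $\prod_i p(x_i)$ on $D(T)$. Put $c_i=\int_{C_i}p$, and let $E_i$ be conditional expectation under $\pi$ given all prototypes but the $i$th. Then

$$P=\Big(1-\frac1M\sum_i c_i\Big)I+\frac1M\sum_i c_iE_i .$$

Here $\sum_i c_i\le M$, and $c_i$ commutes with the projection $E_i$. Hence $P$ is self-adjoint on $L^2(\pi)$ and $0\le P\le I$. Its Dirichlet form is $\mathcal E(\phi)=\langle\phi,(I-P)\phi\rangle$.

Memory of the initial configuration is measured by

$$\beta(t)=\int\|P^t(x,\cdot)-\pi\|_{TV}\,\pi(dx),\qquad \tau(\varepsilon)=\inf\{t:\beta(t)\le\varepsilon\}.$$

The function $\beta$ is nonincreasing, and $\tau$ will be called the *mixing time*.

REMARK 1. This definition matches the usual initialization. If $n$ observations are inserted in order, they produce a given labelled multiresolution topology $T$ exactly when they form a point of $D(T)$. Given $T$, the initial configuration therefore has law $\pi$. Moreover, a statistic with values in $[0,1]$ has autocovariance at most $\beta(t)$ at lag $t$. Its average over $t$ steps thus has variance at most $\varepsilon+2\tau(\varepsilon)/t$.

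REMARK 2. No bound can hold for all initial configurations, even for $m=2$ and $n=3$. Take affine coordinates with corners $(0,0),(1,0),(0,1)$, and insert $(s,s)$, $\frac s2(1+s,1-s)$, and $\frac s2(1-s,1+s)$. The first prototype is confined to a wedge of angle $O(s)$, and the others to triangles of area $O(s)$. The chain waits a time of order at least $1/s$ before it moves.

All the lower bounds use the following standard bottleneck estimate.

LEMMA 2. *Let $U_1,\dots,U_r$ be disjoint subsets of $D(T)$ with union $U$, such that no single step leads from one of them to another. Then*

$$\beta(t)\ge1-(t+1)\pi(U^c)-\sum_j\pi(U_j)^2.$$

*Proof.* We have $\beta(t)\ge\sum_j\int_{U_j}[P^t(x,U_j)-\pi(U_j)]\,\pi(dx)$. The stationary chain stays in $U$ up to time $t$ with probability at least $1-(t+1)\pi(U^c)$. In that event $X_0$ and $X_t$ lie in the same $U_j$. ■

## 4. UNIFORM OBSERVATION PROCESSES

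In this section $p=1$, so $\pi$ is uniform on $D(T)$. Subsection 4.1 proves the polynomial bound. Subsection 4.2 describes twisting and applies it to random planar topologies. Subsection 4.3 characterizes the planar topologies whose refinements all mix rapidly.

### 4.1. Multiresolution Topologies

Let $T$ be multiresolution, with $n\ge1$ interior prototypes numbered in order of insertion. The letter $K$ denotes constants that depend only on $m$.

Let $\lambda_i=(\lambda_{i0},\dots,\lambda_{im})$ be the barycentric coordinates of $x_i$ in its parent simplex. Let $n_{ij}$ count the prototypes inside the $j$th simplex created by its insertion. By repeated use of Lemma 1, the $\lambda_i$ identify $D(T)$ with a product of open simplices, on which $\pi$ has density proportional to

$$\prod_{i,j}\lambda_{ij}^{\,n_{ij}}.\tag{2}$$

REMARK 3. For $m\ge2$ the volume vector is generally not uniform, contrary to Theorem 7 and Corollary 1 of Lemmon (1994), because the map from positions to volumes has a nonconstant Jacobian. For $m=n=2$, eqn (2) gives two of the five cells mean area $1/4$. Those two statements are not used here.

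Let $G_\delta$ be the set of configurations in which every cell has volume greater than $\delta$. The first lemma shows that a polynomially small $\delta$ suffices, whatever the depth of $T$.

LEMMA 3. $\pi(G_\delta^c)\le(mn+1)(n+m-1)^m\,\delta$.

*Proof.* A cell $f$ ends a chain $\Omega=S_0\supset\dots\supset S_d=f$ of simplices created by successive insertions. Let these contain $n=n_0>\dots>n_d=0$ prototypes in their interiors. By eqn (2), the ratios $\operatorname{vol}S_{k+1}/\operatorname{vol}S_k$ are independent beta variables, with first parameter $n_{k+1}+1$ and parameter sum $n_k+m$.

For positive integers $a,b$, a $\mathrm{Beta}(a,b)$ variable has the law of $\prod_{j=a}^{a+b-1}\xi_j^{1/j}$, where the $\xi_j$ are independent and uniform on $[0,1]$. Hence $v_f$ has the law of

$$\prod_{k=0}^{d-1}\ \prod_{j=n_{k+1}+1}^{n_k+m-1}\xi_{kj}^{1/j}.$$

The index $j=1$ occurs exactly once. Any other $j$ occurs at most once with $n_k\ge j$, and at most $m-1$ times with $j-m+1\le n_k<j$. So $v_f$ has the law of $\xi W$, where $\xi$ is uniform and independent of $W$, and

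$$E[1/W]\le\prod_{j=2}^{n+m-1}\Big(\frac j{j-1}\Big)^m=(n+m-1)^m.$$

Thus $\pi(v_f\le\delta)\le\delta(n+m-1)^m$. Sum over the $mn+1$ cells. ■

The next lemma exploits the convexity of $G_\delta$ in barycentric coordinates. It uses the weighted Payne–Weinberger inequality (Ferone, Nitsch, & Trombetti, 2012): if a probability measure $\mu$ has a log-concave density on a convex open set of diameter $R$, then $\operatorname{Var}_\mu g\le R^2\int|\nabla g|^2d\mu$ for Lipschitz $g$.

LEMMA 4. *Let $g$ be continuously differentiable on $\mathbb R^{mn}$, with mean $\bar g$ over $G_\delta$. Then*

$$\int_{G_\delta}(g-\bar g)^2d\pi\le Kn^3\int_{G_\delta}|\nabla g|^2d\pi.$$

*Proof.* Each $v_f$ is a product of coordinates $\lambda_{ij}$, so it is log-concave in $\lambda$. In these coordinates $G_\delta$ is therefore convex, with diameter at most $\sqrt{2n}$. The density (2) is also log-concave. It remains to show that the derivative of $\lambda\mapsto x$ has norm at most $Kn$.

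Each $x_i$ is a convex combination, with weights $\lambda_i$, of corners and earlier prototypes. Along any tangent vector,

$$|\dot x_i|\le\max_{j<i}|\dot x_j|+K|\dot\lambda_i|,$$

where an empty maximum is zero. Hence $\max_i|\dot x_i|\le K\sum_i|\dot\lambda_i|\le K\sqrt n\,|\dot\lambda|$, and $|\dot x|\le Kn|\dot\lambda|$. ■

Changing one $\lambda_i$ moves many prototypes, whereas the algorithm moves one at a time. The following lemma passes between the two by averaging over small cubes. Laddha and Vempala (2020) use cubes for a similar purpose in convex bodies.

For $0<\delta\le1$, fix $\rho=\delta/K$ so small that changing every coordinate of $x\in\Omega^n$ by at most $\rho$ changes every $v_f$ by less than $\delta$.

LEMMA 5. *There is a number $\Lambda\le Kn^3\delta^{-m-2}$ such that every bounded measurable $\phi$ satisfies*

$$\min_c\int_{G_{2\delta}}(\phi-c)^2d\pi\le\Lambda\,\mathcal E(\phi).$$

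*Proof.* Let $Z\in\mathbb R^{mn}$ have independent coordinates with density $\kappa(s)=\frac{15}{16\rho}(1-s^2/\rho^2)^2$ on $[-\rho,\rho]$. Then $\kappa\le1/\rho$ and $\int\kappa'^2/\kappa=10/\rho^2$. For every value of $Z$,

$$G_{2\delta}\subset G_\delta+Z\subset D(T).\tag{3}$$

Extend $\phi$ by zero, and put $g(x)=E\phi(x+Z)$ and $\sigma^2(x)=\operatorname{Var}\phi(x+Z)$. The function $g$ is continuously differentiable, with $\partial_lg(x)=-E[\phi(x+Z)(\kappa'/\kappa)(Z_l)]$. The variables $(\kappa'/\kappa)(Z_l)$ are centered and orthogonal, so Bessel's inequality gives

$$|\nabla g|^2\le10\rho^{-2}\sigma^2.\tag{4}$$

Next set

$$\Gamma(x)=\frac12\sum_i\int_{C_i(x)}[\phi(x)-\phi(x^{i,y})]^2dy,$$

so that $\int\Gamma\,d\pi=M\mathcal E(\phi)$. The Efron–Stein inequality (Steele, 1986) bounds the variance of a function of independent blocks by half the sum of the mean squared changes caused by resampling one block. Apply it to the $n$ blocks of $Z$. For $x\in G_\delta$, the resampled $i$th prototype lies in $C_i(x+Z)$ and has density at most $\rho^{-m}$. Thus $\sigma^2(x)\le\rho^{-m}E\,\Gamma(x+Z)$. Since $\pi$ is a multiple of Lebesgue measure on $D(T)$, eqn (3) yields

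$$\int_{G_\delta}\sigma^2d\pi\le M\rho^{-m}\mathcal E(\phi).\tag{5}$$

Finally, by eqn (3) again,

$$\int_{G_{2\delta}}(\phi-\bar g)^2d\pi\le\int_{G_\delta}E[(\phi(x+Z)-\bar g)^2]\,\pi(dx)=\int_{G_\delta}[\sigma^2+(g-\bar g)^2]\,d\pi.$$

Lemma 4 and eqns (4) and (5) bound this by $(1+Kn^3\rho^{-2})M\rho^{-m}\mathcal E(\phi)$. ■

Lemma 5 gives no control outside $G_{2\delta}$, and the chain may leave that set many times before it mixes. The proof of the main bound avoids this difficulty by finding one time at which little entropy is dissipated. The dissipation inequality goes back to Miclo (1997), and a similar averaging over time is used by Balasubramanian et al. (2022).

THEOREM 1. *For every multiresolution topology in dimension $m$ and every $0<\varepsilon<1$,*

$$\tau(\varepsilon)\le K\,n^{m^2+3m+6}\,\varepsilon^{-m-4}\log(2n/\varepsilon).$$

*Proof.* By Lemma 3, choose $\delta=\varepsilon/(Kn^{m+1})$ so that $H=G_{2\delta}$ has $\pi(H^c)\le\varepsilon/10$. Start the chain from $\pi$.

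*Step 1: obtaining a density.* From any point of $H$, each prototype is replaced with probability at least $\alpha=\rho^m/M$. Put $t_0=\lceil2\alpha^{-1}\log(10n/\varepsilon)\rceil$, and let $\mathcal R$ be the event that every prototype has been replaced by time $t_0$. By Markov's inequality, the probability that more than half of the first $t_0$ steps start outside $H$ is at most $\varepsilon/5$. Therefore

$$\Pr(\mathcal R^c)\le\varepsilon/5+n(1-\alpha)^{t_0/2}\le3\varepsilon/10.$$

On $\mathcal R$, the configuration $X_{t_0}$ is one of at most $t_0^n$ ordered tuples of distinct observations. Each such tuple is uniform on $\Omega^n$, and $D(T)$ has volume at most one. So the measure $\Pr(X_{t_0}\in\cdot\,,\mathcal R\mid X_0=x)$ has a density $h_x\le t_0^n$ with respect to $\pi$.

*Step 2: entropy.* Write $\operatorname{Ent}_\mu h=\mu(h\log h)-\mu(h)\log\mu(h)$. For every probability measure $\mu$ we have $\operatorname{Ent}_\mu h\ge\operatorname{Var}_\mu\sqrt h$. Indeed, after normalizing $\mu(h)=1$, Jensen's inequality gives

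$$\mu(h\log h)\ge-2\log\mu(\sqrt h)\ge1-\mu(\sqrt h)^2.$$

Apply this to each $P(x,\cdot)$ and integrate over $x$. Since $P^2\le P$,

$$\operatorname{Ent}_\pi h-\operatorname{Ent}_\pi Ph\ge\langle\sqrt h,(I-P^2)\sqrt h\rangle\ge\mathcal E(\sqrt h).$$

As $\operatorname{Ent}_\pi h_x\le n\log t_0+1$, it follows that $\sum_{s\ge0}\mathcal E(\sqrt{P^sh_x})\le n\log t_0+1$. Hence some $s\le36\Lambda(n\log t_0+1)/\varepsilon^2$ satisfies

$$\int\Lambda\,\mathcal E(\sqrt{P^sh_x})\,\pi(dx)\le\varepsilon^2/36.\tag{6}$$

*Step 3: total variation.* Fix $x$ and put $h=P^sh_x$. By reversibility, $P^{t_0+s}(x,\cdot)\ge h\pi$. Let $c$ be the mean of $\sqrt h$ over $H$, and let $d=\int_H(\sqrt h-c)^2d\pi$. Then $c^2\pi(H)+d=\int_Hh\,d\pi\le1$. The Cauchy–Schwarz inequality gives $\int_H|h-c^2|\,d\pi\le2\sqrt d$. Consequently

$$\begin{aligned}\|P^{t_0+s}(x,\cdot)-\pi\|_{TV}&\le1-\int_H\min(h,1)\,d\pi\\&\le1-\min(c^2,1)\pi(H)+2\sqrt d\\&\le\pi(H^c)+\Big(1-\int_Hh\,d\pi\Big)+3\sqrt d.\end{aligned}$$

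Now average over $x$. The middle term averages to at most $\Pr(\mathcal R^c)+\pi(H^c)\le4\varepsilon/10$. By Lemma 5 and eqn (6), the last term averages to at most $\varepsilon/2$. Thus $\beta(t_0+s)\le\varepsilon$, and substituting for $\delta$ gives the stated bound. ■

### 4.2. Twisting and Random Planar Topologies

For the rest of Section 4, let $m=2$. The *octahedron* $O$ has corners $A_1,A_2,A_3$ and mutually adjacent interior prototypes $a_1,a_2,a_3$, with $a_i$ joined to $A_j$ for $j\ne i$. Let $Q=(q_{ij})$ be the matrix whose $i$th row holds the barycentric coordinates of $a_i$. The seven cell areas are

$$q_{ii},\qquad q_{ij}q_{ji}-q_{ii}q_{jj}\quad(i<j),\qquad\det Q,\tag{7}$$

the last being the area of the central cell. All entries of $Q$ are positive on $D(O)$. Define the *twist* by

$$\chi=q_{12}q_{23}q_{31}-q_{13}q_{32}q_{21}.$$

By Ceva's theorem, $\chi=0$ exactly when the three lines $A_ia_i$ are concurrent. The first part of the next lemma is a relative of the classical bound on the area of a cevian triangle.

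LEMMA 6. *If $Q\in D(O)$ and $\det Q\ge1/4$, then $\chi\ne0$. Under the density on $D(O)$ proportional to $(\det Q)^k$, where $k\ge1$, the sign of $\chi$ is uniform on $\{\pm1\}$, and*

$$\Pr(\det Q<1/4)\le(24k)^6\,4^{-k}.$$

*Proof.* If $\chi=0$, then $Q$ has the same characteristic polynomial as the symmetric matrix $(\sqrt{q_{ij}q_{ji}})$. Its eigenvalues $1,\mu,\nu$ are therefore real. Positivity of the areas (7) gives

$$1+\mu+\nu>0,\qquad\mu+\nu+\mu\nu<0,\qquad\mu\nu>0.$$

Hence $-1<\mu+\nu<0$, and $\det Q=\mu\nu\le(\mu+\nu)^2/4<1/4$.

Exchanging the indices 2 and 3 in both rows and columns preserves $D(O)$, Lebesgue measure, and $\det Q$. It reverses $\chi$, so the sign is uniform.

For the last claim, use as coordinates the six entries other than $q_{12},q_{23},q_{31}$. In these coordinates $D(O)$ has volume at most $1/8$. Suppose all six lie between $1/(24k)$ and $1/(12k)$. Then the other three exceed $5/6$, and each noncentral area in (7) lies between $0$ and $1/(12k)$. So $Q\in D(O)$ and $(\det Q)^k\ge(1-1/(2k))^k\ge1/2$. The normalizing integral is thus at least $\frac12(24k)^{-6}$, while the set $\{\det Q<1/4\}$ contributes at most $\frac18 4^{-k}$. ■

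A *collar of load $k$* in a planar topology is a 3-cycle whose inside is an octahedron with its central cell replaced by a topology having $k$ interior prototypes. Each collar has its own matrix $Q$, taken relative to its bounding 3-cycle, and its own twist.

Two 3-cycles of a simple plane graph are either nested or have disjoint interiors. If one collar lies inside another, it lies within the latter's central triangle, since the other six triangles are cells.

THEOREM 2. *If a planar topology has $L$ collars with loads between $k\ge1$ and $2k$, then*

$$\beta(t)\ge1-2^{-L}-(t+1)L(48k)^6\,4^{-k}.$$

*Proof.* By Lemma 1, the matrix of a collar of load $j$ has density proportional to $(\det Q)^j$. It is also independent of all prototypes not strictly inside that collar. In particular, the twist of an innermost collar among the $L$ is independent of the other twists. By induction and Lemma 6, the $L$ signs are independent and uniform.

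For $s\in\{\pm1\}^L$, let $U_s$ be the set where all $L$ determinants are at least $1/4$ and the signs are given by $s$. Then $\pi(U_s)\le2^{-L}$, and the complement of $\bigcup_sU_s$ has probability at most $L(48k)^64^{-k}$.

Consider a step that starts and ends in $\bigcup_sU_s$. Slide the replaced prototype along the segment from its old position to its new one. The configuration remains in $D(T)$, since neighborhoods are convex. For each collar, four times the central area minus the total area is affine along the segment and nonnegative at both ends. So $\det Q\ge1/4$ throughout, and by Lemma 6 the twist keeps its sign. Lemma 2 now applies. ■

REMARK 4. Repeatedly replacing the central cell by another octahedron gives the nested triangles topology, which has maximum degree six. It has a collar of load $n-3$, so $\tau(1/4)\ge c\,4^n/n^6$ for some $c>0$.

Heavily loaded collars are also typical. The next theorem uses Tutte's (1962) enumeration of the planar topologies with $n$ interior prototypes, up to isomorphisms fixing the corners:

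$$N_n=\frac{2\,(4n+1)!}{(n+1)!\,(3n+2)!}\sim c_0\,n^{-5/2}\gamma^n,\qquad\gamma=\frac{256}{27}.\tag{8}$$

THEOREM 3. *Choose $T_n$ uniformly from these $N_n$ topologies. If $\log t_n=o(n^{2/3})$, then $\beta(t_n)\to1$ in probability.*

*Proof.* Choose integers $k\to\infty$ with $k=o(n^{2/3})$ and $t_n\le2^k$. Let $Y$ count the collars with loads in $[k,2k]$. By Theorem 2, applied with an arbitrarily large fixed $L$, it suffices to show that $Y\to\infty$ in probability.

A topology with a marked collar of load $j$ is equivalent to a topology with $n-j-3$ interior prototypes, a marked cell of it, and a topology with $j$ interior prototypes. Put $B=\sum_{j=k}^{2k}N_j\gamma^{-j-3}$, which has order $k^{-3/2}$. By eqn (8),

$$EY=\sum_{j=k}^{2k}\,[2(n-j-3)+1]\frac{N_{n-j-3}N_j}{N_n}\sim2nB\to\infty.$$

Marking two distinct cells shows in the same way that the expected number of ordered pairs of such collars with disjoint interiors is asymptotic to $(2nB)^2$.

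It remains to count nested pairs. In the correspondence above, the central topology of a marked collar of load $j\le2k$ is uniform. Writing $l=j-i-3$, its expected number of collars with load $i\ge k$ is

$$\sum_{i=k}^{j-3}(2l+1)\frac{N_lN_i}{N_j}=O\Big(\sum_{l\ge0}(l+1)^{-3/2}\Big)=O(1),$$

because $j/i\le2$. Nested pairs thus contribute $O(EY)$. Hence $\operatorname{Var}Y=o((EY)^2)$, and Chebyshev's inequality finishes the proof. ■

### 4.3. General Planar Topologies

A topology that is not multiresolution need not contain a collar. It can, however, be contracted to the octahedron, and the two opposite twists survive when the contractions are undone.

Call an edge *contractible* if it is not on the outer triangle and its ends have exactly two common neighbors. Merging an interior end into the other end then gives a topology with one prototype fewer. A 3-cycle is *separating* if it is neither a cell nor the outer triangle. Contraction arguments of the following kind are classical, and a proof is included because the outer triangle must be kept.

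LEMMA 7. *If $T$ is neither multiresolution nor the octahedron, it has a contractible edge whose contraction is not multiresolution.*

*Proof.* Three facts are needed.

(i) *In a multiresolution topology, every subgraph that triangulates a 3-cycle is multiresolution.* Delete the last inserted prototype and use induction. If that prototype is interior to the subgraph, it has degree three there and can be reinserted. If it lies on the bounding 3-cycle, that cycle is a cell.

(ii) *A multiresolution topology with $n\ge2$ has two nonadjacent vertices of degree three, corners included.* This holds for $n=2$. A further insertion affects at most one of the two. If it affects one, the new prototype takes its place.

(iii) *If $n\ge1$, every corner $A$ lies on a contractible edge.* List the neighbors of $A$ in order as $w_0,\dots,w_r$, where $w_0$ and $w_r$ are corners and $r\ge2$. Among the edges $w_iw_j$ with $j\ge i+2$, which include $w_0w_r$, choose one with $j-i$ least. By planarity and minimality, the only common neighbors of $A$ and $w_{i+1}$ are $w_i$ and $w_{i+2}$.

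Suppose first that $T$ has a separating cycle $S$. Let $T_{\rm in}$ be the topology inside $S$, and let $T_{\rm out}$ be $T$ with the inside of $S$ erased. They are not both multiresolution. If $T_{\rm out}$ is not, contract an edge supplied by (iii) for $T_{\rm in}$. This edge is contractible in $T$, and $T_{\rm out}$ survives as a subgraph. If $T_{\rm in}$ is not, apply (iii) to a corner of $T$ that is not on $S$, so that $T_{\rm in}$ survives. In both cases (i) gives the conclusion.

Now suppose there is no separating cycle. Since $n\ge2$, the neighbors of a vertex of degree three would form one, so all degrees are at least four. The degrees of the $n+3$ vertices sum to $6n+6$, so $n\ge3$. Every edge off the outer triangle is contractible. Contracting it lowers only the degrees of the two vertices opposite to it, each by one.

If every such contraction were multiresolution, (ii) would force every vertex opposite such an edge to have degree four. But every vertex is opposite such an edge: an interior vertex has at least four opposite edges, and a corner has at least three, of which at most one is outer. So $T$ would be 4-regular, hence have six vertices and be the octahedron. ■

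Let $V(x)=(v_f(x))_f$. This polynomial map sends $D(T)\subset\mathbb R^{2n}$ into the open $2n$-dimensional simplex $\Sigma$ of positive vectors with sum one. Let $J$ be its Jacobian determinant, computed by omitting one cell. The choice of cell affects only the overall sign.

The next proof uses vertex splitting, a technique of Whiteley (1990) that Southgate (2026) applies to the rank of this Jacobian. Here it is used to track the sign.

LEMMA 8. *If $T$ is not multiresolution, then $V:D(T)\to\Sigma$ has a nonempty open set of regular values with at least two preimages.*

*Proof.* Call $T$ *folded* if there are $x,x'\in D(T)$ with $J(x)J(x')<0$ such that every triple of vertices has the same nonzero orientation in both. We show by induction that every topology that is not multiresolution is folded.

For the octahedron, omit the central cell and use the coordinates $q_{11},q_{22},q_{33},q_{12},q_{23},q_{31}$. By (7), $J$ is a nonzero constant times

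$$\det\begin{pmatrix}q_{21}&-q_{12}&0\\0&q_{32}&-q_{23}\\-q_{31}&0&q_{13}\end{pmatrix}=-\chi.$$

The matrix with diagonal entries $1/5$ and other entries $2/5$ lies in $D(O)$ and has no three vertices collinear. The twist takes both signs arbitrarily near it, so $O$ is folded.

By Lemma 7, it now suffices to show that $T$ is folded whenever a contraction $T'$ is. Let the contraction merge $u$ into $w$ and remove the positively oriented cells $(w,u,a)$ and $(u,w,b)$. Use $z=x_u-x_w$ and the prototypes of $T'$ as coordinates, and put $\Delta=\det(x_a-x_w,x_b-x_w)$. The two removed cells have areas

$$\tfrac12\det(z,x_a-x_w),\qquad-\tfrac12\det(z,x_b-x_w).\tag{9}$$

At $z=0$, their derivatives in all coordinates other than $z$ vanish, and the remaining areas are those of $T'$. The Jacobian matrix is therefore block triangular there, and

$$J_T|_{z=0}=c\,\Delta\,J_{T'}\tag{10}$$

for a constant $c\ne0$.

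Take two configurations witnessing that $T'$ is folded. The sign of $\Delta$ is the same in both. Extend each by

$$z=-s\operatorname{sgn}(\Delta)\,[(x_a-x_w)+s'(x_b-x_w)],$$

choosing first $s'>0$ and then $s>0$ sufficiently small. The areas (9) become $ss'|\Delta|/2$ and $s|\Delta|/2$, so both extensions lie in $D(T)$. A triple containing $u$ but not $w$ is oriented as it would be with $w$ in place of $u$. The triple $(w,u,a)$ is positive. Any other triple $(w,u,r)$ has $-\operatorname{sgn}\Delta$ times the orientation of $(w,a,r)$. Thus all orientations agree in the two extensions, while eqn (10) gives $J_T$ opposite signs. This completes the induction.

The map $V:D(T)\to\Sigma$ is proper, since each set $\{x:v_f(x)\ge\delta\text{ for all }f\}$ with $\delta>0$ is compact. It therefore has a degree: the sum of $\operatorname{sgn}J$ over the preimages is the same at every regular value. By Sard's theorem, some regular value has a preimage with $J>0$, and some regular value has a preimage with $J<0$. If no regular value had two preimages, the degree would be both $1$ and $-1$. Finally, properness makes $V$ a finite covering near any regular value, which gives openness. ■

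These lemmas lead to the characterization.

THEOREM 4. *For a planar topology $T$, the following are equivalent.*

1. *$T$ is multiresolution.*
2. *The cell areas determine the configuration; that is, $V$ is injective on $D(T)$.*
3. *There is a polynomial $F$ such that every refinement of $T$ satisfies $\tau(\varepsilon)\le F(n'/\varepsilon)$ for all $0<\varepsilon<1$, where $n'$ is its number of interior prototypes.*

*If these fail, there are $\varepsilon,c>0$ and refinements with $n'\to\infty$ for which $\tau(\varepsilon)\ge e^{cn'}$.*

*Proof.* Statement 1 implies statement 3 by Theorem 1. It implies statement 2 because each $\lambda_{ij}$ is a ratio of sums of cell areas (Lemmon, 1994, Lemma 5). Statement 2 implies statement 1 by Lemma 8. It remains to construct slow refinements when $T$ is not multiresolution.

By Lemma 8, choose a rational regular value $w^*$ with $r\ge2$ preimages. Let $(l_f)$ be positive integers proportional to $w^*$. The function $\Phi(w)=\sum_fl_f\log w_f$ is strictly concave on $\Sigma$, with its maximum at $w^*$. For small $\eta>0$, the convex set

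$$W=\{w:\Phi(w)>\Phi(w^*)-\eta\}$$

has as its preimage $r$ disjoint open sets $W_1,\dots,W_r$. Each is mapped diffeomorphically onto $W$, and $|J|$ varies over their union by at most a finite factor $R$.

Refine $T$ by making $kl_f$ insertions within each cell $f$, in any manner, so that $n'=n+k\sum_fl_f$. By Lemma 1, the original prototypes $x^0$ have density proportional to $e^{k\Phi(V(x^0))}$. Let $U_j=\{x^0\in W_j\}$ and $U=\bigcup_jU_j$. Comparison with the nonempty open set where $\Phi(V)>\Phi(w^*)-\eta/2$ shows that $\pi(U^c)=O(e^{-k\eta/2})$.

Changing variables to $w=V(x^0)$ shows that any two of the $\pi(U_j)$ differ by a factor of at most $R$. Each is therefore at most $R/(R+1)$, and so is $\sum_j\pi(U_j)^2$.

Consider a step that starts and ends in $U$. It either fixes $x^0$ or moves one of its prototypes. Along the corresponding segment $V$ is affine, so it stays in $W$. The segment is connected and thus lies in a single $W_j$. Lemma 2 gives

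$$\beta(t)\ge\frac1{R+1}-O\big((t+1)e^{-k\eta/2}\big).$$

Take $\varepsilon=1/(2R+2)$ and let $k\to\infty$. ■

REMARK 5. Southgate (2026, Proposition 4.5) shows that every generic planar framework of a stacked 2-sphere is globally volume rigid. Since Lemma 8 produces an open set of configurations, it proves the converse: no other triangulated 2-sphere has this property.

## 5. NONUNIFORM OBSERVATION PROCESSES

For $m=1$, the distribution function transforms any positive density into the uniform one, so Theorem 1 holds unchanged. Lemmon (1994) proposed an approximate transformation of this kind in higher dimensions. The following theorem shows that no such reduction can preserve mixing times in general. The example is a sample conditioned to be monotone, a model studied by Deuschel and Zeitouni (1995).

THEOREM 5. *For $m=2$ there is a density $p$, bounded above and away from zero, and for each $n\ge2$ a multiresolution topology with $n$ interior prototypes, such that*

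$$\beta(t)\ge\tfrac12-5(t+1)\,n\,2^{-n}.$$

*Proof.* Build $T_n$ by always inserting into the cell that contains the side $A_1A_2$. Describe an interior point $y$ by the angles of the triangle $A_1A_2y$ at $A_1$ and $A_2$. These coordinates range over $(0^\circ,60^\circ)^2$, and $x\in D(T_n)$ exactly when both angles decrease along $x_1,\dots,x_n$. Call a set of points a *chain* if it can be ordered in this way. Then $\pi$ is the law of $n$ observations conditioned to form a chain and then sorted.

A barycentric coordinate of a uniform point has $(j-1)$th moment $2/(j(j+1))$. By eqn (1), $r$ uniform points therefore form a chain with probability

$$r!\prod_{j=1}^r\frac2{j(j+1)}=\frac{2^r}{(r+1)!}.$$

Let $B_1$ be the region with angles in $[10^\circ,20^\circ]\times[40^\circ,50^\circ]$, and let $B_2$ be its mirror image. No chain meets both. Let $p_j$ be the bounded density on $B_j$ that makes the two angles independent and uniform, and put

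$$p=\tfrac19+\tfrac49p_1+\tfrac49p_2.$$

Considering samples drawn entirely from $p_1$ shows that $n$ observations form a chain with probability at least $(4/9)^n/n!$.

Let $U_j$ be the set of configurations with at least two prototypes in $B_j$. The two sets are disjoint and equally likely, and no step joins them. A chain outside both has $n-1$ points that come from the uniform component of $p$ and themselves form a chain. Hence

$$\pi\big((U_1\cup U_2)^c\big)\le\frac{n\,9^{-(n-1)}\,2^{n-1}/n!}{(4/9)^n/n!}=\tfrac92\,n\,2^{-n}.$$

Lemma 2 completes the proof. ■

## 6. SUMMARY

This paper has shown that the choice of topology can decide between polynomial and exponential running times for competitive sampling. With uniform observations, every multiresolution topology mixes in polynomial time. By Remark 1, polynomially many observations then suffice to estimate its mean cell volumes. In the plane, three properties coincide: being multiresolution, being determined by cell areas, and mixing rapidly under all refinements. A typical planar topology is slow without any refinement.

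Three directions remain open. The first concerns rates. The exponent in Theorem 1, which is 16 in the plane, has not been optimized, and no upper bound matching Theorem 3 is proved here.

The second concerns the scope of the characterization. Theorem 4 is planar, and its analogue for $m\ge3$ is unknown. All the slow examples contain separating cycles, so the behavior of 4-connected topologies, including lattice-like ones, is also undecided.

The third concerns nonuniform observations. The topology in Theorem 5 is as unbalanced as possible. It would be useful to know whether balanced multiresolution topologies mix rapidly for every smooth positive density.
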